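\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks[1]

\begin{document}

\title{Limits to the accuracy of invariant polytopes with fixed facet normals
for finely sampled linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

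\begin{abstract}
Ernst, Gr\"une and Rieger enclose the infinite time reachable set of a stable
linear system in an invariant polytope with fixed facet normals by solving a
linear program. Their error bound is of first order in the mesh size of the
normals, but it breaks down when a continuous-time system is sampled finely.
We study what can be guaranteed uniformly in the sampling period, for Euclidean
contractions with bounded generators in dimension $d\ge3$.
The best order in the mesh size is exactly $2/3$.
Suitable anisotropic sets of $N$ normals beat the cubical grid and achieve the
error $O(N^{-2/(3d-4)})$, and this exponent is exact for random normals.
In dimension three, no system-independent choice of normals improves on the
resulting worst-case rate $N^{-2/5}$ by more than a logarithmic factor.
\end{abstract}

\section{Introduction}

The infinite time reachable set of a strictly stable linear control system
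is its smallest compact invariant set, see \cite{Kolmanovsky}.
Invariant outer approximations are obtained in \cite{Rakovic05} from finite
Minkowski sums. Approximations with prescribed facet normals are computed
by iteration in \cite{Rakovic13} and by a single linear program in
\cite{Trodden} and \cite{EGR}. We refer to \cite{Houska24} for a survey, and
to \cite{Houska26} for recent work on sets of normals that can be reused for
many systems.

\medskip

Ernst, Gr\"une and Rieger \cite{EGR} also prove an error estimate.
Suppose that the system matrix has Euclidean norm at most $1-\tau$ and that
the reachable set lies in the unit ball, and let $\kappa_A$ be the measure
from \cite{Rieger} for the mesh size of the normals.
By Proposition 7 in \cite{EGR}, the Hausdorff error of the smallest invariant
polytope with these normals is at most
\begin{equation}\label{old}
\frac{\kappa_A}{\tau-(1-\tau)\kappa_A},
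\end{equation}
provided that the denominator is positive.
For fixed $\tau$ and $N$ evenly spread normals, this is of order $N^{-1/(d-1)}$.
For a sampled continuous-time system, however, $\tau$ is essentially the
sampling period. As $\tau\to0$, the reachable set hardly changes, but
\eqref{old} becomes void.

\medskip

We ask how much of \eqref{old} can be retained uniformly in $\tau$.
All results concern dimensions $d\ge3$ and the worst case over the class
\eqref{class} of sampled contractions.
We first show that once $\kappa_A$ is below a threshold independent of $\tau$,
the linear program from \cite{EGR} yields an invariant polytope with error
$O(\kappa_A^{2/3})$ for all small $\tau$.
The exponent is optimal, because it is attained by the standard cubical grid,
for which the error is of order $N^{-2/(3d-3)}$.
One can do better by concentrating the normals on a coarse family of
hyperplanes, which gives $O(N^{-2/(3d-4)})$.
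Independent uniformly distributed normals have exactly the latter exponent.
These are Theorems \ref{upper}, \ref{grid} and \ref{random}.

\medskip

Our final result, Theorem \ref{all}, is a lower bound for every choice of $N$
normals. For $d=3$, it shows that the optimal uniform error lies between constant
multiples of
\[N^{-2/5}(\log N)^{-1/5}\quad\text{and}\quad N^{-2/5}.\]
For $d\ge4$, it gives $N^{-4/(5(d-1))}$. This rules out the first-order rate,
but it does not match our upper bound.
All lower bounds hold for every invariant polytope with the given normals,
however it is computed, and they apply as soon as $\tau$ is at most the
asserted error.

\medskip

As $\tau\to0$, the linear program turns into a monotone scheme for a transport
equation satisfied by the support function of the reachable set.
For such equations, the upwind scheme is of order $1/2$, see \cite{Delarue}.
Our upper bounds exploit that the linear program also contains constraints
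coupling distant normals. Long stencils are familiar from semi-Lagrangian
methods \cite{Falcone} and from elliptic equations, where a formal accuracy of
order $2/3$ occurs for second derivatives on point clouds \cite{Finlay}.
Testing a monotone scheme with a mollified solution is standard as well, see
\cite{Krylov}. We combine these ideas with the fact that the support function
is more regular along the flow than across it.
For the lower bounds, we slice an invariant polytope around a rotating
cylinder and extract a long chain of well-aligned normals.

\section{Setting and Notation}

We fix $d\ge3$ and $L\ge2$. Norms without subscript are Euclidean, $B^n$ is the
closed unit ball of $\R^n$, the $e_i$ are the standard unit vectors, and $\one$
is the all-ones vector. For compact sets we write
\[\|X\|=\max_{x\in X}\|x\|,\quad \sigma_X(p)=\max_{x\in X}p^Tx,\quad
\dist(X,X')=\max_{x\in X}\min_{x'\in X'}\|x-x'\|.\]
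The positive constants $c,c_1,c_2,\ldots$, the constants hidden in
$\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the thresholds meant by
``small'' and ``large'' depend on $d$ and $L$ only. They may change from one
statement to the next.

Let $C\in\R^{d\times d}$ with $\|C\|<1$, and let $V\subset\R^d$ be nonempty,
convex and compact. The infinite time reachable set of the system
$x^+\in Cx+V$ is $X^*=\sum_{j\ge0}C^jV$.
A nonempty compact set $X$ is \emph{invariant} if $CX+V\subset X$.
We have $X^*=CX^*+V$, and every invariant set contains $X^*$,
see Proposition 5 in \cite{EGR}.
For $\tau\in(0,1)$, the class $\mc{S}_\tau$ consists of all pairs $(C,V)$ with
\begin{equation}\label{class}
\|C\|\le1-\tau,\quad\|C-I\|\le L\tau,\quad\|V\|\le\tau.
\end{equation}
In this class, $\|X^*\|\le1$.

To interpret \eqref{class}, consider $\dot x\in Mx+U$ with
$x^TMx\le-\|x\|^2$ for all $x$, $\|M\|\le L$ and $\|U\|\le1$.
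By Lyapunov's theorem, every asymptotically stable linear system with a compact
convex control set has this form for some $L$ after a linear change of
coordinates and time.
Sampling with period $t$ gives $C=e^{tM}$ and $V=\int_0^te^{sM}U\,ds$, and
$\|e^{sM}\|\le e^{-s}$ implies $(C,V)\in\mc{S}_\tau$ with $\tau=1-e^{-t}$.

The letter $A$ always denotes a matrix with distinct unit rows
$a_1^T,\ldots,a_N^T$. We set $Q_{A,b}=\{x\in\R^d:Ax\le b\}$ and
\[\err(A,C,V):=\inf\{\dist(Q_{A,b},X^*):b\in\R^N,\ Q_{A,b}\text{ is invariant}\},\]
with $\inf\emptyset=\infty$.
If $Q_{A,0}=\{0\}$, then every $Q_{A,b}$ is bounded, and the polyhedra
$P_i=\{p\in\R^N:A^Tp=C^Ta_i,\ p\ge0\}$ are nonempty.
Writing $\ext$ for the set of extreme points, we put
\[v_i:=\sigma_V(a_i),\quad T(b)_i:=v_i+\min\{p^Tb:p\in\ext(P_i)\}.\]
The linear program from \cite{EGR} is
\begin{equation}\label{LP}
\max_b\,\one^Tb\quad\text{subject to}\quad
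b\in\Omega:=\{b\in\R^N:b\le T(b)\}.
\end{equation}
The quantity $\kappa_A$ in \eqref{old} and the covering radius $h_A$ are
\begin{align*}
\kappa_A&=\sup_{\|x\|=1}\inf\Big\{\sum_jp_j\Big\|a_j-\frac{x}{\|p\|_1}\Big\|:
p\in\ext(\{q\ge0:A^Tq=x\})\Big\},\\
h_A&=\max_{\|x\|=1}\min_j\|x-a_j\|.
\end{align*}
Note that $h_A<1$ implies $Q_{A,0}=\{0\}$.

\section{Preliminaries and auxiliary results}

The normals need not be close to every point of the sphere. It is enough that
they are close to every short arc. The following notion is a spherical relative
of the dense forests from \cite{Bishop}.

\begin{definition}
Let $0<w\le s\le1$. The matrix $A$ is $(s,w)$-dense if every great circle arc
of length $s$ on the unit sphere contains a point at distance at most $w$ from
a row of $A$.
\end{definition}

This property holds if $h_A\le w$, and it implies $h_A\le2s$.
It allows us to surround a point by multiples of rows that lie in a thin tube
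with prescribed direction.

\begin{lemma}\label{tube}
Let $A$ be $(s,w)$-dense with $s\le1/100$, let $a,u$ be orthogonal unit vectors,
and let $\bar q=a+tu$ with $|t|\le1/4$.
Then $\bar q$ is a convex combination of points $q_j=\|q_j\|a_j$ with
$a^Tq_j=1$ and
\begin{equation}\label{tube:form}
q_j=\bar q+t_ju+r_j,\quad|t_j|\le2s,\quad\|r_j\|\le4w.
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\{q:a^Tq=1\}$. The map $x\mapsto x/(a^Tx)\in H$ is $2$-Lipschitz on the
cap of unit vectors with $a^Tx\ge3/4$.
Indeed, if $q,q'$ are the images of $x,x'$, then twice the area of the triangle
with vertices $0,q,q'$ is at least $\|q-q'\|$ and at most
$\|q\|\|q'\|\|x-x'\|$.

Let $\xi\perp a$ be a unit vector, and choose the sign with $\pm\xi^Tu\ge0$.
The segment $\Sigma=\bar q+2w\xi\pm[0,2s]u$ lies in $H$ within distance $0.3$
of $a$. Its radial projection to the sphere is therefore an arc of length at
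least $s$ on which $a^Tx\ge0.95$.
Some row $a_j$ is within distance $w$ of this arc, so $q_j=a_j/(a^Ta_j)$ is
within distance $2w$ of $\Sigma$.
Thus $q_j$ satisfies \eqref{tube:form} and $\xi^T(q_j-\bar q)\ge0$.
As $\xi$ was arbitrary, $\bar q$ cannot be strictly separated in $H$ from the
finitely many points $q_j$ satisfying \eqref{tube:form}.
\end{proof}

In particular, the two measures of the mesh size are equivalent.

\begin{lemma}\label{kappa}
We have $h_A\le2\kappa_A$, and if $h_A\le1/100$, then $\kappa_A\le24h_A$.
\end{lemma}

\begin{proof}
Let $\|x\|=1$. Since $A^Tp=x$ implies $\|p\|_1\ge1$, the definition of
$\kappa_A$ provides a row $a_j$ and $\lambda>0$ with
$\|a_j-\lambda x\|\le\kappa_A$. Then $|\lambda-1|\le\kappa_A$ and
$\|a_j-x\|\le2\kappa_A$.

Conversely, Lemma \ref{tube} with $a=x$, $t=0$ and $s=w=h_A$ gives $x=A^Tp$,
where $p\ge0$ is supported on rows with $\|a_j-x\|\le6h_A$.
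By Carath\'eodory's theorem, we may take these rows linearly independent, so
that $p$ is an extreme point. As $x/\|p\|_1$ lies in their convex hull, its
distance from each of them is at most $12h_A$, and
$\|p\|_1\le(1-6h_A)^{-1}\le2$.
\end{proof}

When $w$ is much smaller than $s$, an $(s,w)$-dense matrix needs far fewer
rows than a $w$-net of the sphere.

\begin{lemma}\label{nets}
Let $0<w\le s\le1$.
\begin{itemize}
\item[a)] There exists an $(s,w)$-dense matrix with $O(s^{-1}w^{2-d})$ rows.
\item[b)] A matrix with $N$ independent rows, uniformly distributed on the sphere,
is $(s,w)$-dense with probability at least $1-cw^{-2d}\exp(-Nsw^{d-2}/c)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The endpoints of an arc of length $s$ are at least $s/2$ apart, so they differ
by at least $\eta=s/(2\sqrt d)$ in some coordinate.
Hence the arc meets one of the hyperplanes $x_j=i\eta$ with $i\in\Z$ and
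$1\le j\le d$. Only $O(1/s)$ of these hyperplanes meet the sphere, each in a
point or a $(d-2)$-dimensional sphere of radius at most one.
We take a $w$-net with $O(w^{2-d})$ points in each of these sections.

b) An arc is determined by its initial point and tangent. Hence there are
$O(w^{-2d})$ arcs of length $s$ such that every such arc is pointwise within
distance $w/2$ of one of them. The $w/2$-neighborhood of each has measure
$\gtrsim sw^{d-2}$, and a union bound gives the claim.
\end{proof}

\section{Solvability of the linear program}

We need Problem \eqref{LP} outside the range $\kappa_A<\tau/(1-\tau)$ treated
in \cite{EGR}. The next statement combines the classical invariance certificate
from \cite{Bitsoris} with Tarski's fixed point argument \cite{Tarski}.

\begin{proposition}\label{solvable}
Let $Q_{A,0}=\{0\}$. Assume that a nonnegative matrix $P\in\R^{N\times N}$ with
row sums less than one and a vector $\bar b\in\R^N$ satisfy
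\[PA=AC\quad\text{and}\quad v+P\bar b\le\bar b.\]
Then Problem \eqref{LP} has a unique solution $\hat b$, we have
$\hat b\le\bar b$, and $Q_{A,\hat b}$ is invariant.
\end{proposition}

\begin{proof}
Whenever $Q_{A,b}\ne\emptyset$, linear programming duality gives
\begin{equation}\label{duality}
T(b)_i=\sigma_{CQ_{A,b}+V}(a_i)=v_i+\min_{p\in P_i}p^Tb\le(v+Pb)_i.
\end{equation}
Hence the vector $b^0$ with $b^0_i=\sigma_{X^*}(a_i)$ belongs to $\Omega$.
Let $b\in\Omega$. Since $T$ is monotone, the componentwise maximum $b'$ of $b$
and $b^0$ is in $\Omega$ as well, and \eqref{duality} yields
$b'-\bar b\le P(b'-\bar b)$. Iterating and using $P^n\to0$, we find
$b\le b'\le\bar b$.

The componentwise supremum $\hat b$ of $\Omega$ therefore satisfies
$b^0\le\hat b\le\bar b$. By monotonicity, $b\le T(b)\le T(\hat b)$ for all
$b\in\Omega$, so $\hat b\in\Omega$, and $\hat b$ is the unique solution of
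\eqref{LP}. Monotonicity also gives $T(\hat b)\in\Omega$, whence
$T(\hat b)=\hat b$. By \eqref{duality}, the polytope $Q_{A,\hat b}$ is invariant.
\end{proof}

\begin{remark}
a) We do not use Theorem 15 in \cite{EGR}, which identifies $\hat b$ with the
least vector $b^*$ for which $Q_{A,b^*}$ is invariant. That statement can fail
when $X^*$ has empty interior. Let $R_\theta$ be the planar rotation by $\theta$,
and take
\[C=\tfrac45\diag(R_{\pi/4},1),\quad V=\{0\}^2\times[-\tfrac15,\tfrac15].\]
Let the rows of $A$ be as dense as we like, including $\pm e_1,\pm e_2,\pm e_3$,
but no further vector orthogonal to $e_3$.
Then $b^*_i=|a_i^Te_3|$ and $Q_{A,b^*}=X^*=\{0\}^2\times[-1,1]$.
Define $b$ by raising the four zero entries of $b^*$ to a sufficiently small
$t>0$. Then $[-t,t]^2\times\{0\}\subset Q_{A,b}$, so
$T(b)_i\ge\frac45\sqrt2\,t>t$ for these four indices, while
$T(b)_i\ge T(b^*)_i=b_i$ for all others.
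Thus $b\in\Omega$ and $\one^Tb>\one^Tb^*$.

b) Our results are not affected, because we prove the upper bounds for
$Q_{A,\hat b}$ and the lower bounds for all invariant polytopes.
\end{remark}

\section{Error bounds that are uniform in the sampling period}

In this section, let $(C,V)\in\mc{S}_\tau$ with $\tau\le1/(2L)$, and let $\eps>0$.
The function $\sigma:=\sigma_{X^*}$ is convex, positively homogeneous and
$1$-Lipschitz, and it satisfies $\sigma(p)=\sigma_V(p)+\sigma(C^Tp)$.
We fix a smooth probability density $\psi$ with support in $B^d$ and define
\[g(p):=\int\sigma(p+\eps x)\psi(x)\,dx.\]

\begin{lemma}\label{mollify}
The following statements hold for all $p\in\R^d$ and $\lambda>0$.
\begin{itemize}
\item[a)] The function $g$ is smooth, convex and $1$-Lipschitz, with
$|g(p)-\sigma(p)|\le\eps$ and $\|\nabla^2g(p)\|\lesssim1/\eps$.
\item[b)] We have $|g(\lambda p)-\lambda g(p)|\le\eps|\lambda-1|$.
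\item[c)] We have $|g(p)-\sigma_V(p)-g(C^Tp)|\le(L+1)\eps\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) lists standard properties of mollification. Part b) follows from
$\lambda g(p)=\int\sigma(\lambda p+\lambda\eps x)\psi(x)\,dx$.
For part c), write
\[g(p)=\int\big(\sigma_V(p+\eps x)+\sigma(C^Tp+\eps C^Tx)\big)\psi(x)\,dx\]
and use that $\sigma_V$ is $\tau$-Lipschitz and $\|C^Tx-x\|\le L\tau$ on $B^d$.
\end{proof}

For a unit vector $a$, we decompose
\begin{equation}\label{split}
C^Ta=\lambda(a+\delta u),\quad u\perp a,\quad\|u\|=1,\quad\delta\ge0.
\end{equation}
By \eqref{class}, we have $1-L\tau\le\lambda\le1-\tau$ and $\delta\le2L\tau$.
If $\delta>0$, we set $m:=\lceil\eps/\delta\rceil$, so that
\begin{equation}\label{steps}
(m-1)\delta\le\eps\le m\delta\lesssim m\tau.
\end{equation}
Roughly speaking, the adjoint dynamics need $m$ steps to turn $a$ by the angle
$\eps$. Over this distance, the slope of $g$ in the direction $u$ changes by
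only $O(\tau)$ per step.

\begin{lemma}\label{flow}
Let $\delta>0$ in \eqref{split}. Then $\chi(t):=g(a+tu)$ satisfies
\[|\chi'(t)-\chi'(t')|\lesssim m\tau\quad\forall\,t,t'\in[-5m\delta,5m\delta].\]
\end{lemma}

\begin{proof}
Let $|t|\le6m\delta$. We have
\[C^T(a+tu)=\lambda(a+(t+\delta)u)+t(C^T-\lambda I)u,\]
and the last term has norm at most $2L\tau|t|$.
Lemma \ref{mollify} and $\eps\le m\delta$ give
\[\chi(t)=\sigma_V(a+tu)+\lambda\chi(t+\delta)+O(\tau m\delta).\]
Both $\sigma_V$ and $(1-\lambda)\chi$ are $L\tau$-Lipschitz, so
\[\frac{\chi(t+\delta)-\chi(t)}{\delta}
=\frac{(1-\lambda)\chi(0)-\sigma_V(a)}{\delta}+O(m\tau).\]
The first term on the right does not depend on $t$.
By convexity, $\chi'(t)$ lies between the difference quotients over
$[t-\delta,t]$ and $[t,t+\delta]$, and the claim follows.
\end{proof}

This is why an accuracy $\eps$ requires a resolution $\eps^{3/2}$ across the
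flow only, while a resolution $\eps$ is enough along it.

\begin{proposition}\label{main:upper}
There exists $\tau_0>0$, depending on $d$ and $L$ only, with the following property.
Let $\tau,\eps\in(0,\tau_0]$, let $(C,V)\in\mc{S}_\tau$, and let $A$ be
$(\eps,\eps^{3/2})$-dense. Then Problem \eqref{LP} has a unique solution
$\hat b$, the polytope $Q_{A,\hat b}$ is invariant, and
$\dist(Q_{A,\hat b},X^*)\lesssim\eps$.
\end{proposition}

\begin{proof}
For every row $a=a_i$, we construct a vector $p\in P_i$ with
\begin{equation}\label{stencil}
\one^Tp\le1-\tau/2\quad\text{and}\quad
\sum_jp_jg(a_j)\le g(C^Ta)+O(\eps\tau).
\end{equation}
If $\delta=0$ in \eqref{split}, then $p=\lambda e_i$ has these properties by
Lemma \ref{mollify} part b).

Let $\delta>0$ and $\bar q:=a+m\delta u$. For small $\tau_0$, we have
$m\delta\le\eps+2L\tau\le1/4$. Lemma \ref{tube} yields a convex combination
$\bar q=\sum_j\mu_jq_j$ with $q_j=\bar q+t_ju+r_j$, $|t_j|\le2\eps$ and
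$\|r_j\|\le4\eps^{3/2}$. We define
\[p:=\lambda\Big(\frac{m-1}{m}e_i+\frac1m\sum_j\mu_j\|q_j\|e_j\Big).\]
Then $A^Tp=\lambda(a+\delta u)$, so $p\in P_i$.
Since $q_j-a\perp a$ and $\|q_j-a\|\le7m\delta$, we have
\begin{equation}\label{norms}
0\le\frac{\|q_j\|-1}{m}\le25m\delta^2\lesssim(\eps+\tau)\tau.
\end{equation}
Together with $\lambda\le1-\tau$, this proves the first part of \eqref{stencil}
for small $\tau_0$. By Lemma \ref{mollify} part b) and \eqref{norms},
\begin{equation}\label{step1}
\sum_jp_jg(a_j)\le\lambda\Big(\frac{m-1}{m}\chi(0)
+\frac1m\sum_j\mu_jg(q_j)\Big)+O(\eps\tau).
\end{equation}
The function $D(x):=g(\bar q+x)-g(\bar q)-\nabla g(\bar q)^Tx$ is convex.
As $|m\delta+2t_j|\le5m\delta$, Lemma \ref{flow}, the bound on $\nabla^2g$ and
\eqref{steps} give
\[D(t_ju+r_j)\le\tfrac12D(2t_ju)+\tfrac12D(2r_j)
\lesssim\eps m\tau+\eps^2\lesssim\eps m\tau.\]
The linear terms cancel when we average with the weights $\mu_j$, so
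\begin{equation}\label{step2}
\sum_j\mu_jg(q_j)\le\chi(m\delta)+O(\eps m\tau).
\end{equation}
By the mean value theorem, Lemma \ref{flow} and \eqref{steps}, there exist
$t,t'\in[0,m\delta]$ with
\begin{equation}\label{step3}
\frac{m-1}{m}\chi(0)+\frac1m\chi(m\delta)-\chi(\delta)
=\frac{(m-1)\delta}{m}\big(\chi'(t)-\chi'(t')\big)\lesssim\eps\tau.
\end{equation}
Since $\lambda\chi(\delta)\le g(C^Ta)+L\eps\tau$, inequalities \eqref{step1},
\eqref{step2} and \eqref{step3} prove the second part of \eqref{stencil}.

Let $P$ be the matrix whose rows are these vectors $p$, and let $\gamma_i=g(a_i)$.
By \eqref{stencil} and Lemma \ref{mollify} part c), we have
$v+P\gamma\le\gamma+c\eps\tau\one$.
Hence $\bar b:=\gamma+2c\eps\one$ satisfies $v+P\bar b\le\bar b$.
Proposition \ref{solvable} gives existence, uniqueness and invariance, as well as
$\hat b_i\le\sigma(a_i)+(2c+1)\eps$ for all $i$.

Finally, let $x\in Q_{A,\hat b}$ have distance $\Delta>0$ from $X^*$.
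There exists a unit vector $\xi$ with $\Delta=\xi^Tx-\sigma(\xi)$, and a row with
$\|a_i-\xi\|\le2\eps$. Therefore
\[\Delta\le a_i^Tx-\sigma(a_i)+2\eps(\|x\|+1)\le(2c+1)\eps+2\eps(\Delta+2),\]
which implies $\Delta\lesssim\eps$.
\end{proof}

We say that $A$ \emph{guarantees the error} $\eta$ if for all $\tau\in(0,\tau_0]$
and all $(C,V)\in\mc{S}_\tau$, Problem \eqref{LP} has a unique solution $\hat b$,
and $Q_{A,\hat b}$ is invariant with $\dist(Q_{A,\hat b},X^*)\le\eta$.

\begin{theorem}\label{upper}
The following statements hold.
\begin{itemize}
\item[a)] Every matrix $A$ with small $\kappa_A$ guarantees the error
$O(\kappa_A^{2/3})$.
\item[b)] For large $N$, there exists a matrix with at most $N$ rows that
guarantees the error $O(N^{-2/(3d-4)})$.
\item[c)] For large $N$, a matrix with $N$ independent uniformly distributed rows
guarantees the error $O((N^{-1}\log N)^{2/(3d-4)})$ with probability at least
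$1-1/N$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Proposition \ref{main:upper}.
For part a), we take $\eps=(2\kappa_A)^{2/3}$ and use Lemma \ref{kappa}.
For $s=\eps$ and $w=\eps^{3/2}$, we have $sw^{d-2}=\eps^{(3d-4)/2}$.
Parts b) and c) thus follow from Lemma \ref{nets} if we choose $\eps$ such that
$N\eps^{(3d-4)/2}$ equals $c$ and $c\log N$, respectively, with a large
constant $c$.
\end{proof}

\section{Invariant polytopes around a cylinder}

All lower bounds come from one damped rotation. Let $k:=d-2$, let $R_\tau$ be
the planar rotation by the angle $\tau$, and define
\[Z:=B^2\times B^k,\quad C_\tau:=(1-\tau)\diag(R_\tau,I_k),\quad
\err_\tau(A):=\err(A,C_\tau,\tau Z).\]
The infinite time reachable set of $(C_\tau,\tau Z)$ is the cylinder $Z$.
We have $\|C_\tau-I\|\le2\tau$ and $\|Z\|\le2$. For every orthogonal matrix
$\Theta$, it follows that
\begin{equation}\label{rotate}
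\begin{aligned}
&(\Theta C_\tau\Theta^T,\tfrac\tau2\Theta Z)\in\mc{S}_\tau,\\
&\err(A,\Theta C_\tau\Theta^T,\tfrac\tau2\Theta Z)=\tfrac12\err_\tau(A\Theta).
\end{aligned}
\end{equation}
It is therefore enough to bound $\err_\tau(A\Theta)$ from below.
From now on, the constants in the lower bounds depend on $d$ only.
In this section we work under the following hypothesis.

\begin{assumption}\label{close}
The number $\eps$ is small, we have $0<\tau\le\eps$, and $Q=Q_{A,b}$ is an
invariant polytope for $(C_\tau,\tau Z)$ with $Z\subset Q\subset Z+\eps B^d$.
\end{assumption}

We write every unit vector $a\notin\{0\}^2\times\R^k$ as
\[a=\rho(a)\big(\cos\phi(a),\sin\phi(a),y(a)\big),\quad
\phi(a)\in[0,2\pi),\quad y(a)\in\R^k,\]
where $\rho(a)=(1+\|y(a)\|^2)^{-1/2}$.
For $z\in B^k$, the slice $Q_z=\{\xi\in\R^2:(\xi,z)\in Q\}$ is a polygon between
$B^2$ and $(1+\eps)B^2$, so
\[f(\phi,z):=\sigma_{Q_z}(\cos\phi,\sin\phi)-1\in[0,\eps].\]
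The constraint $a_i^Tx\le b_i$ implies
\begin{equation}\label{affine}
f(\phi(a_i),z)\le l_i(z):=b_i/\rho(a_i)-1-y(a_i)^Tz\quad\forall\,z\in B^k.
\end{equation}
We call $a_i$ \emph{active} at $z$ if its constraint defines an edge of $Q_z$.
In this case, equality holds in \eqref{affine}, and we call $\phi(a_i)$ an
\emph{edge angle} of $Q_z$.

Convexity controls $f$ as a function of $z$, and invariance controls it as a
function of $\phi$.

\begin{lemma}\label{slices}
Under Assumption \ref{close}, the following statements hold.
\begin{itemize}
\item[a)] The function $f(\phi,\cdot)$ is concave on $B^k$ and $2\eps$-Lipschitz
on $\frac12B^k$. Every row $a$ that is active at some $z\in\frac12B^k$ satisfies
$\|y(a)\|\le2\eps$.
\item[b)] For every $z\in B^k$, the total variation of $f(\cdot,z)$ on
$[0,2\pi]$ is at most $8\pi\eps$.
\item[c)] For every $z\in B^k$, the gaps $\theta_1,\theta_2,\ldots$ between
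cyclically consecutive edge angles of $Q_z$ satisfy $\sum_j\theta_j^2\le8\pi\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Concavity follows from the convexity of $Q$. As $0\le f\le\eps$ on $B^k$,
every supergradient at a point of $\frac12B^k$ has norm at most $2\eps$.
If $a$ is active at $z$, then $-y(a)$ is such a supergradient by \eqref{affine}.

b) We fix $z$ and omit it from the notation.
For $\xi\in Q_z$ and $\zeta\in B^2$, invariance gives
\[C_\tau(\xi,z)+\tau(\zeta,z)=\big((1-\tau)R_\tau\xi+\tau\zeta,\,z\big)\in Q.\]
Hence $f(\phi)\ge(1-\tau)f(\phi-\tau)\ge f(\phi-\tau)-\eps\tau$.
The function $1+f$ is a maximum of finitely many sinusoids of amplitude at most
$2$, so $f(\phi)+\phi^2$ is convex. Away from the edge angles, we obtain
\[f'(\phi)\ge\frac{f(\phi)-f(\phi-\tau)}{\tau}-\tau\ge-2\eps.\]
By periodicity, the nonnegative function $f'+2\eps$ has integral $4\pi\eps$ over
a period, and so $\int_0^{2\pi}|f'|\le8\pi\eps$.

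c) Inside a gap, we have $f''=-(1+f)\le-1$. Since $f'+2\eps$ is nonnegative, its
integral over a gap of length $\theta_j$ is at least $\theta_j^2/2$.
Summation gives the claim.
\end{proof}

The next result is the converse to the construction in Proposition
\ref{main:upper}. It shows that normals which are about $\eps$ apart along the
flow and only about $\eps^{3/2}$ apart across it are indispensable.
We let $\Gamma:=[-\alpha,\alpha]^k$ with $\alpha=1/(4\sqrt k)$.

\begin{proposition}\label{chain}
There exists $K\ge1$, depending on $d$ only, with the following property.
Under Assumption \ref{close}, there is a set $\Gamma'\subset\Gamma$ of at least
half the volume of $\Gamma$ such that for every $z\in\Gamma'$, there is a chain of
rows, active at $z$, whose coordinates $(\phi_0,y_0),\ldots,(\phi_m,y_m)$ satisfy
the following conditions.
\begin{itemize}
\item[a)] We have $\phi_i\in[0,\frac12]$, $\phi_i-\phi_{i-1}\ge\eps$ and
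$\|y_i\|\le2\eps$ for all $i$.
\item[b)] We have $\|y_0\|_1+\sum_{i=1}^m\|y_i-y_{i-1}\|_1\le K\sqrt\eps$.
\item[c)] At least $1/(K\eps)$ indices $i\in\{1,\ldots,m\}$ satisfy
\begin{gather*}
\phi_i-\phi_{i-1}\le K\eps,\qquad\|y_i-y_{i-1}\|\le K\eps^{3/2},\\
|f(\phi_i,z)-f(\phi_{i-1},z)|\le K\eps^2.
\end{gather*}
\end{itemize}
\end{proposition}

\begin{proof}
Let $r=\sqrt\eps\le1/4$. For $z\in\Gamma$ and $1\le j\le k$, we have
$z\pm re_j\in\frac12B^k$, and we define
\begin{align*}
G_j(\phi,z)&:=f(\phi,z)-f(\phi,z+re_j),\\
S_j(\phi,z)&:=2f(\phi,z)-f(\phi,z+re_j)-f(\phi,z-re_j)\ge0.
\end{align*}
When $S_j$ is integrated over $z_j\in[-\alpha,\alpha]$, everything cancels
except for two integrals of first differences over intervals of length $r$.
By Lemma \ref{slices} part a), the result is at most $4\eps r^2=4\eps^2$.
Fubini's theorem and Markov's inequality yield a set $\Gamma'$ of at least half
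the volume of $\Gamma$ on which
\begin{equation}\label{second}
\sum_{j=1}^k\int_0^{2\pi}S_j(\phi,z)\,d\phi\lesssim\eps^2.
\end{equation}

Fix $z\in\Gamma'$. Let $\phi_0$ be the smallest edge angle of $Q_z$, and let
$\phi_i$ be the smallest edge angle that is at least $\phi_{i-1}+\eps$, as long
as such an angle exists in $[0,\frac12]$. We choose corresponding active rows.
Then part a) holds, and $m\le1/(2\eps)$.
The step $s_i=\phi_i-\phi_{i-1}$ is at most $\eps$ plus the gap ending at $\phi_i$.
Hence Lemma \ref{slices} part c) gives
\[\sum_is_i^2\le c_1\eps\quad\text{and}\quad
\sum_is_i\ge\tfrac12-\eps-2\sqrt{8\pi\eps}\ge\tfrac14.\]
The steps with $s_i>8c_1\eps$ have total length at most $1/8$, so
\begin{equation}\label{many}
\#\{i:s_i\le8c_1\eps\}\ge\frac1{64c_1\eps}.
\end{equation}

Evaluating \eqref{affine} at $z\pm re_j$, and using equality at $z$, we find
\[G_j(\phi_i,z)-S_j(\phi_i,z)\le r\,e_j^Ty_i\le G_j(\phi_i,z).\]
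By Lemma \ref{slices} part b), the functions $G_j(\cdot,z)$ and $S_j(\cdot,z)$
have total variation $O(\eps)$. The value $S_j(\phi_i,z)$ is at most the mean
plus the variation of $S_j(\cdot,z)$ on $[\phi_i,\phi_i+\eps]$.
These intervals do not overlap, so \eqref{second} implies
$\sum_iS_j(\phi_i,z)\lesssim\eps$. Consequently,
\[r\sum_{i=1}^m|e_j^T(y_i-y_{i-1})|
\le\sum_{i=1}^m|G_j(\phi_i,z)-G_j(\phi_{i-1},z)|+2\sum_{i=0}^mS_j(\phi_i,z)
\lesssim\eps,\]
which proves part b) for large $K$.

This estimate and Lemma \ref{slices} part b) also show that at most $c_2/(K\eps)$
indices violate the second or the third inequality in part c), where $c_2$ does
not depend on $K$. For large $K$, part c) follows from \eqref{many}.
\end{proof}

We keep this constant $K$. A pair $(a,a')$ of unit vectors with coordinates
$(\phi,y)$ and $(\phi',y')$ is called a \emph{link} if $\phi,\phi'\in[0,\frac12]$ and
\[\eps\le\phi'-\phi\le K\eps,\quad\|y\|,\|y'\|\le2\eps,\quad
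\|y'-y\|\le K\eps^{3/2}.\]
For small $\eps$, every link satisfies
\begin{equation}\label{length}
\eps/2\le2\sqrt{\rho(a)\rho(a')}\,\sin\tfrac{\phi'-\phi}{2}\le\|a-a'\|\le2K\eps.
\end{equation}
The lower bound also holds for any two distinct members of a chain.

\section{Lower bounds for grids and random normals}

The \emph{cubical grid} $A_n$ has the rows $x/\|x\|$, where $x\in\Z^d$ and
$\|x\|_\infty=n$. It has $N\asymp n^{d-1}$ rows and covering radius $\asymp1/n$,
so $\kappa_{A_n}\asymp1/n$ for large $n$ by Lemma \ref{kappa}.
A slight tilt destroys all of its links. By \eqref{rotate}, the following
theorem shows that the exponent in Theorem \ref{upper} part a) is optimal.

\begin{theorem}\label{grid}
There exists $c>0$ such that for every large $n$, some orthogonal matrix $\Theta$
satisfies
\[\err_\tau(A_n\Theta)\ge cn^{-2/3}\quad\forall\,\tau\in(0,cn^{-2/3}].\]
\end{theorem}

\begin{proof}
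Let $\eps=(15K^2n)^{-2/3}$, and let $\Theta$ be the rotation of the
$(x_2,x_3)$-plane by the acute angle $\beta$ with $\sin\beta=5K\sqrt\eps$.
Assume that $\err_\tau(A_n\Theta)<\eps$ for some $\tau\le\eps$.
By Proposition \ref{chain}, two rows of $A_n\Theta$ form a link, with coordinates
$(\phi,y)$ and $(\phi',y')$.

The vector $\Theta(\cos\phi,\sin\phi,y)$ is a positive multiple of some $x\in\Z^d$
with $\|x\|_\infty=n$. Its first component is $\cos\phi>0.8$, and all others have
modulus at most $\sin\phi+2\eps<0.6$. Hence $x_1=n$ and
\[\sin\beta\tan\phi+\cos\beta\,\frac{e_1^Ty}{\cos\phi}=\frac{x_3}{n}\in\tfrac1n\Z.\]
The same is true for $(\phi',y')$. On $[0,\frac12]$, we have $1\le\tan'\le2$,
$1/\cos\le2$ and $|(1/\cos)'|\le1$. Therefore
\begin{align*}
&5K\eps^{3/2}\le\sin\beta\,(\tan\phi'-\tan\phi)\le10K^2\eps^{3/2},\\
&\Big|\frac{e_1^Ty'}{\cos\phi'}-\frac{e_1^Ty}{\cos\phi}\Big|
\le2K\eps^{3/2}+2K\eps^2\le4K\eps^{3/2}.
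\end{align*}
The difference of our two elements of $\frac1n\Z$ is thus positive and at most
$14K^2\eps^{3/2}<1/n$, which is impossible.
\end{proof}

Random normals do form links, but they do not form long chains.
Thus the exponent in Theorem \ref{upper} part c) is exact, even for a cylinder
in fixed position.

\begin{theorem}\label{random}
There exists $c>0$ with the following property. Let $N$ be large, let
$\eps=cN^{-2/(3d-4)}$, and let $A$ have $N$ independent uniformly distributed rows.
With probability at least $1-2^{-1/(K\eps)}$, we have $\err_\tau(A)\ge\eps$ for
all $\tau\in(0,\eps]$.
\end{theorem}

\begin{proof}
Let $m=\lceil1/(K\eps)\rceil$. If $\err_\tau(A)<\eps$ for some $\tau\le\eps$, then
Proposition \ref{chain} provides $m$ distinct rows with
\[0\le\phi_0<\ldots<\phi_{m-1}\le1,\quad
\|y_0\|_1+\sum_{i=1}^{m-1}\|y_i-y_{i-1}\|_1\le K\sqrt\eps.\]
The first condition defines a simplex of volume $1/m!$.
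The second defines a volume-preserving image of an $\ell_1$-ball in $\R^{km}$,
of volume $(2K\sqrt\eps)^{km}/(km)!$.
The parametrization $(\phi,y)\mapsto a$ is $1$-Lipschitz, so the coordinates of a
uniformly distributed unit vector have a density bounded by some $c_1$.
Using $m!\ge(m/3)^m$ and the same estimate for $(km)!$, we bound the expected
number of such ordered tuples of rows by
\[\frac{(c_1N)^m(2K\sqrt\eps)^{km}}{m!\,(km)!}
\le\big(c_2N\eps^{k/2}m^{-k-1}\big)^m
\le\big(c_3N\eps^{(3d-4)/2}\big)^m.\]
For small $c$, this is at most $2^{-m}$.
\end{proof}

\section{A lower bound for arbitrary normals}

An arbitrary matrix may contain long chains for some positions of the cylinder.
We show that it cannot serve all positions. Since a single link will be useful
only for the points $z$ in a slab, we give it the weight
\[W(a,a'):=\min\Big\{1,\frac{\eps^2}{\|y(a')-y(a)\|}\Big\},\]
where $\eps^2/0=\infty$. We set $W(a,a'):=0$ if $(a,a')$ is not a link.
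We write $\Pi:\R^d\to\R^k$ for the projection to the last $k$ coordinates.
If $x$ is uniformly distributed on the unit sphere, then
\begin{equation}\label{band}
\mathbb{P}(\|\Pi x\|\le t)\lesssim t^k\quad\forall\,t>0.
\end{equation}

\begin{lemma}\label{average}
Let $\eps$ be small, let $a,a'$ be unit vectors, and let $\Theta$ be a
Haar-distributed orthogonal matrix. Then
\[\mathbb{E}\,W(\Theta^Ta,\Theta^Ta')\lesssim\eps^{(3k+1)/2}\Lambda,\quad
\text{where}\quad
\Lambda:=\begin{cases}\log(1/\eps),&d=3,\\1,&d\ge4.\end{cases}\]
\end{lemma}

\begin{proof}
By \eqref{length}, we may assume that the angle $\vartheta$ between $a$ and $a'$
satisfies $\vartheta\asymp\eps$. We write $x=\Theta^Ta$ and
$x'=\Theta^Ta'=x\cos\vartheta+u\sin\vartheta$. Then $x$ is uniformly distributed,
and given $x$, the vector $u$ is uniformly distributed on the $k$-dimensional
unit sphere of $x^\perp$.

Let $0<\omega\le K\eps^{3/2}$, and suppose that $(x,x')$ is a link with
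$\|y(x')-y(x)\|\le\omega$. As $y\mapsto y/\sqrt{1+\|y\|^2}$ is $1$-Lipschitz, we have
$\|\Pi x\|\le2\eps$ and $\|\Pi x'-\Pi x\|\le\omega$.
The latter inequality confines $\Pi u$ to the ball with center
$\tan(\vartheta/2)\Pi x$ and radius $\omega/\sin\vartheta\lesssim\omega/\eps$,
which lies in $\frac12B^k$ for small $\eps$.
With $\phi=\phi(x)$, the components of $u$ along $(\cos\phi,\sin\phi,0)$ and
$(-\sin\phi,\cos\phi,0)$ are
\[u_1=-y(x)^T\Pi u\quad\text{and}\quad u_2=\pm\sqrt{1-u_1^2-\|\Pi u\|^2}.\]
Given $x$, the vector $u$ is therefore confined to two sets of diameter
$O(\omega/\eps)$. By \eqref{band}, the event under consideration has probability
$\lesssim\eps^k(\omega/\eps)^k=\omega^k$. It follows that
\[\mathbb{E}\,W(x,x')=\int_0^1\mathbb{P}(W(x,x')\ge t)\,dt
\lesssim\int_0^1\min\{\eps^{3/2},\eps^2/t\}^k\,dt.\]
Splitting the integral at $t=\sqrt\eps$ gives the claim.
\end{proof}

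We now compare the total weight that an invariant polytope needs with the total
weight that $N$ normals can supply.

\begin{theorem}\label{all}
There exists $c>0$ with the following property. Let $N\ge2$ and
\[\eps:=\begin{cases}cN^{-2/5}(\log N)^{-1/5},&d=3,\\
cN^{-4/(5(d-1))},&d\ge4.\end{cases}\]
For every matrix $A$ with at most $N$ rows and every $\tau\in(0,\eps]$, there
exists an orthogonal matrix $\Theta$ with $\err_\tau(A\Theta)\ge\eps$.
\end{theorem}

\begin{proof}
Assume that $\err_\tau(A\Theta)<\eps$ for all $\Theta$. If $c$ is small, then
Proposition \ref{chain} applies to every matrix $A\Theta$, whose rows are the
vectors $\Theta^Ta_i$. Let $\Theta$ be Haar-distributed. No constant below
depends on $c$.

We first discard clusters of rows. Let $J:=c_1N\eps^{k+1}$ with a large constant
$c_1$, and call an index $i$ \emph{crowded} if more than $J$ rows lie within
distance $2K\eps$ of $a_i$.
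Let $Y$ be a maximal $\eps$-separated subset of the rows with crowded index.
Every row is within distance $2K\eps$ of $O(1)$ elements of $Y$, so double
counting gives $\#Y\lesssim N/J$. By \eqref{band}, the number
\[\nu(\Theta):=\#\{a\in Y:\|\Pi\Theta^Ta\|\le3\eps\}\]
satisfies $\mathbb{E}\nu\lesssim\eps^kN/J=1/(c_1\eps)$, with a hidden constant
independent of $c_1$.

Consider a chain from Proposition \ref{chain} for the matrix $A\Theta$.
If a member $\Theta^Ta_i$ has a crowded index, then $a_i$ is within distance $\eps$
of an element of $Y$, and this element is counted by $\nu(\Theta)$, because
$\|\Pi\Theta^Ta_i\|\le2\eps$. The members of the chain are $\eps/2$-separated,
so only $O(\nu(\Theta))$ of them have a crowded index.
By Markov's inequality, we can fix $c_1$ such that on an event of probability at
least $1/2$, every chain has at most $1/(2K\eps)$ members with crowded index.

Fix $\Theta$ in this event and a polytope as in Assumption \ref{close} for
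$A\Theta$. By Proposition \ref{chain} part c), for every $z\in\Gamma'$ there are
at least $1/(2K\eps)$ pairs $(i,j)$ such that $i$ is not crowded,
$(\Theta^Ta_i,\Theta^Ta_j)$ is a link, and
\begin{equation}\label{slab}
|l_i(z)-l_j(z)|\le K\eps^2.
\end{equation}
The affine function $l_i-l_j$ has the gradient $y(\Theta^Ta_j)-y(\Theta^Ta_i)$.
For a given link, the set of all $z\in\Gamma$ satisfying \eqref{slab} therefore
has volume $\lesssim W(\Theta^Ta_i,\Theta^Ta_j)$.
Integration over $\Gamma'$ yields
\[\sum_{i\text{ not crowded}}\ \sum_jW(\Theta^Ta_i,\Theta^Ta_j)\gtrsim\frac1\eps.\]

The left-hand side does not involve the polytope, and the inequality holds with
probability at least $1/2$. By \eqref{length}, only pairs with
$\|a_i-a_j\|\le2K\eps$ can contribute, and the sum contains at most $NJ$ of them.
Taking expectations and using Lemma \ref{average}, we obtain
$NJ\eps^{(3k+1)/2}\Lambda\gtrsim1/\eps$, that is,
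\[N^2\eps^{5(d-1)/2}\Lambda\gtrsim1.\]
The left-hand side equals $c^{5(d-1)/2}$ for $d\ge4$, and it is
$O(c^5\log(1/c))$ for $d=3$. For small $c$, this is a contradiction.
\end{proof}

We conclude with the optimal uniform error
\[E_N:=\inf_A\ \sup_{0<\tau\le\tau_0}\ \sup_{(C,V)\in\mc{S}_\tau}\err(A,C,V),\]
where the infimum is taken over all matrices with at most $N$ rows.

\begin{corollary}
For large $N$, we have
\begin{align*}
N^{-2/5}(\log N)^{-1/5}&\lesssim E_N\lesssim N^{-2/5}&&\text{if }d=3,\\
N^{-4/(5(d-1))}&\lesssim E_N\lesssim N^{-2/(3d-4)}&&\text{if }d\ge4.
\end{align*}
The upper bounds are achieved by the linear program \eqref{LP} with the normals
from Lemma \ref{nets} part a).
\end{corollary}

\begin{proof}
Combine Theorem \ref{upper} part b), Theorem \ref{all} and \eqref{rotate}.
\end{proof}

\end{document}
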